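\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\df}{\textit}
\newcommand{\Tmin}{T^{\min}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\no}{\overline}

\spnewtheorem*{corollary*}{Corollary}{\upshape\bfseries}{\itshape}
\spnewtheorem*{theorem*}{Theorem}{\upshape\bfseries}{\itshape}

\begin{document}

\title{The Shortest Checking Tests for Read-Once Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How few input vectors can single out a read-once function with $n$ relevant
variables among all read-once functions over the same basis? We determine the
order of this minimum for every finite basis $B$ containing conjunction,
disjunction, negation and constants. It is $\Theta(\sqrt n)$ if all functions
of $B$ are read-once over $\{\land,\lor,\neg,0,1\}$, and $\Theta(\log^2 n)$ in
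every other case. The upper bounds come from explicit tests that verify a whole
level of a formula at once. The lower bound $\Omega(\log^2 n)$ follows from a
fact of independent interest: any $t$ values of a read-once function are also
taken by a read-once function with $2^{O(\sqrt t)}$ relevant variables.

\keywords{read-once Boolean function, checking test, best-case complexity,
teaching set, projection}
\end{abstract}

\section{Introduction}

Let $B$ be a finite set of Boolean functions that includes the standard basis
$B_0=\{\land,\lor,\neg,0,1\}$. A formula over $B$ is \df{read-once} if its
leaves carry distinct variables, and so is the function it computes. Suppose
that such a function $f(x_1,\ldots,x_n)$ depends on all its variables. A
\df{checking test} for $f$ is a set of vectors on which no other read-once
function of $x_1,\ldots,x_n$ coincides with $f$. These other functions, the
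\df{alternatives}, need not depend on all the variables. We write $T_B(f)$ for
the least size of a checking test.

Chistikov~\cite{ch12} proved that $T_{B_l}(f)=O(n^l)$, where $B_l$ consists of
all functions of at most $l$ variables. This is the right order for the hardest
functions. We ask about the easiest ones, that is, about
\[
    \Tmin_B(n)=\min_f T_B(f),
\]
where $f$ ranges over read-once functions over $B$ with $n$ relevant variables.

One might expect the answer to be at least linear. The tests of~\cite{ch12} are
unions of subcubes, and they exhibit the relevance of each variable by two
vectors that differ in this variable alone. Any set doing so has more than $n$
elements. A much shorter test must prove that almost all variables are relevant
without ever changing one of them in isolation, and it must do so against
alternatives that may include all parity functions.

Such tests nevertheless exist. Call $B$ \df{elementary} if each of its
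functions is read-once over $B_0$. We show that
\[
    \Tmin_B(n)=
    \begin{cases}
        \Theta(\sqrt n) & \text{if $B$ is elementary,}\\
        \Theta(\log^2 n) & \text{otherwise.}
    \end{cases}
\]
Thus adding any one non-elementary gate to $B_0$, such as parity, majority or a
multiplexer, lowers the minimum to $\log^2 n$, and no further finite set of
gates lowers its order again. In particular, $\Tmin_{B_l}(n)=\Theta(\log^2n)$
for every $l\ge2$.

\section{Background and Related Work}

Testing against read-once alternatives was introduced by
Voronenko~\cite{vor02}. A checking test is a teaching set in the sense of
Goldman and Kearns~\cite{gk}. Most results concern the maximum of $T_B(f)$. For
$B_l$ it is $\Theta(n^l)$: the $n$-ary disjunction has complexity of this
order~\cite{vor07}, and Voronenko's relevance hypercube method, proved correct
for all $l$ in~\cite{ch12}, gives the upper bound.

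The work closest to ours deals with individual functions. Voronenko and
Chistikov~\cite{vc09} give individual upper bounds and a sequence of easily
tested functions for $B_2$. Further results are surveyed
in~\cite[Section~2]{ch12}. They include tests of length $O(n\log n)$ for almost
all read-once functions over $\{\lor,\oplus\}$, and Chistikov's examples of
functions that are easier to test than their projections. For the monotone basis
$\{\land,\lor\}$, where the alternatives are monotone too, bounds of order
$\sqrt n$ are due to Bubnov, Voronenko and Chistikov~\cite{bvc}; see
also~\cite{ch11}. We know of no published sublinear upper bound for a basis
containing $B_0$.

Two ideas come from the testing of circuits. The lower bound $2\sqrt n$ for
elementary bases is Hayes's bound for stuck-at faults in fanout-free
networks~\cite{hayes71}, and we prove it only for completeness. Adding control
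inputs so that many gates can be tested in parallel is also
classical~\cite{hayes74,sr}. In that setting, however, the wiring of the circuit
is known. Here the test has to establish the wiring as well.

\section{Basic Definitions}

The basis $B\supseteq B_0$ is fixed, and constants hidden in asymptotic notation
depend only on $B$. A \df{projection} of a function is obtained by fixing some
of its variables; the others are \df{free}. When comparing a projection with the
original function, we regard it as a function of all the variables that ignores
the fixed ones. Two functions are \df{similar} if they differ by a permutation
of variables and by negations of inputs and of the output.

Closing $B$ under projections and similarity does not change the class of
read-once functions, so we assume that $B$ is closed. Let $r\ge2$ be the largest
arity in $B$. Let $l\ge2$ be the least integer such that all functions of $B$
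are read-once over $B_l$. Every alternative then has a read-once formula over
$B_l$.

A function of $m\ge3$ variables is \df{prime} if it is not read-once over
$B_{m-1}$. Following~\cite{ch12}, a \df{tree} of a function that depends on all
its variables is a read-once formula for it of the following kind. Leaves carry
literals, internal nodes carry prime functions or symbols $\land,\lor,\oplus$ of
any arity at least two, and adjacent nodes never carry the same one of these
three symbols. Any read-once formula for the function can be \df{normalized}
into a tree. To do so, eliminate constants, decompose each gate into prime and
binary gates, move negations into leaves and prime labels, and merge adjacent
nodes with the same symbol.

\section{Some Observations}

We need three preliminary facts. The first is Kuznetsov's uniqueness
theorem~\cite{kuz}, in the form quoted in~\cite{ch12}.

\begin{proposition}
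\label{p:kuz}
The internal nodes of any two trees of the same function can be matched
bijectively so that matched nodes compute equal or opposite functions. In
particular, matched nodes have the same variables below them and similar labels.
\end{proposition}

The second fact is the source of the dichotomy.

\begin{proposition}
\label{p:gadget}
If $B$ is not elementary, then some read-once function $G(y_1,y_2,\bc)$ over
$B$, depending on all its variables, has both $y_1\land y_2$ and $y_1\lor y_2$
among its projections.
\end{proposition}

\begin{proof}
Take $h\in B$ that is not read-once over $B_0$. If $h$ has both $y$ and $\no y$
as projections for some variable $y$, write $h=h(y,\bc)$ and put
$G=h(h(y_1,\bc_1)\land h(y_2,\bc_2),\bc_3)$.

Otherwise we may negate some variables and assume that $h$ is monotone. By
Gurvich's theorem~\cite{gur,klnsw}, a nonconstant monotone function is read-once
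over $\{\land,\lor\}$ iff each minterm meets each maxterm in exactly one
variable. (A minterm is a minimal set of variables whose setting to $1$ forces
the value $1$; maxterms are dual.) A minterm and a maxterm always meet, so some
minterm $S$ and maxterm $S'$ of $h$ share two variables $y_1,y_2$. Setting the
other variables to $1$ inside $S$ and to $0$ outside gives $y_1\land y_2$.
Setting them to $0$ inside $S'$ and to $1$ outside gives $y_1\lor y_2$. Put
$G=h$.

In both cases, discard any irrelevant variables.
\qed
\end{proof}

\begin{proposition}[cf.~\cite{hayes71,bvc}]
\label{p:sqrt}
If $B$ is elementary, then $\Tmin_B(n)\ge2\sqrt n$.
\end{proposition}

\begin{proof}
After negating variables, the target $f$ has a monotone formula with binary
gates $\land,\lor$. For each variable $x$, a test distinguishes $f$ from
$f|_{x=0}$ and from $f|_{x=1}$. So it contains a true vector and a false vector
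of $f$ at each of which changing $x$ changes $f$.

If the paths from two variables meet at a conjunction, a vector sensitive to
both variables is true. If they meet at a disjunction, such a vector is false.
Hence distinct variables need distinct pairs of vectors. A test of size $t$ has
at most $t^2/4$ pairs consisting of a true and a false vector.
\qed
\end{proof}

\section{Construction and Notation}
\label{s:con}

We now define the easily tested functions. If $l\ge3$, then by the minimality of
$l$ a tree of some function of $B$ has a prime node of arity $l$. Its label
$\omega(y,\bd)$ is similar to a projection of that function, and so lies in $B$.
Negating it if necessary, assume that $y$ is a projection of $\omega$. If $l=2$,
put $\omega(y)=y$ with $\bd$ empty. For $i=1,\ldots,4$ let
\[
    z_i=(\omega(y_i,\bd_i)\land e_i)\lor e'_i .
\]
Fixing $\bd_i,e_i,e'_i$ can turn $z_i$ into any of $0$, $1$, $y_i$. Next, let
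\[
    K=
    \begin{cases}
        (z_1\land z_2)\lor(z_3\land z_4) & \text{if $B$ is elementary,}\\
        G(G(z_1,z_2,\bc_1),G(z_3,z_4,\bc_2),\bc_3) & \text{otherwise,}
    \end{cases}
\]
and
\[
    H(y_1,\ldots,y_4,\bc)=x\lor(x'\land K).
\]
Here $\bc$ collects all variables other than $y_1,\ldots,y_4$, including $x$ and
$x'$. The function $H$ is read-once over $B$ and depends on all its variables.

Consider the complete $4$-ary tree of depth $k$, whose nodes at \df{level} $j$
are the words in $\{1,2,3,4\}^j$. Each internal node $v$ \df{owns} a separate
copy $\bc_v$ of $\bc$, and each leaf $v$ owns two variables $x_v,x'_v$. Let
$X_v$ be the set of variables owned by $v$ and its descendants.

A \df{scheme} assigns an arbitrary Boolean function $h_v(y_1,\ldots,y_4,\bc_v)$
to each internal node and $h_v(x_v,x'_v)$ to each leaf. The inputs $y_i$ receive
the values of the children, and the scheme computes the value at the root. A
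scheme is \df{proper} if all its internal functions equal $H$ and all its leaf
functions are nonconstant. A \df{flip} negates the function at a non-root node
together with the corresponding input of its parent. Flips preserve the computed
function.

Let $F_k$ be computed by the proper scheme with leaf functions $x_v\lor x'_v$.
Then $F_{k+1}$ arises from $F_k$ by replacing each leaf function with
\begin{equation}
\label{e:ext}
    x_v\lor(x'_v\land\chi_v(u_{v,1},\ldots,u_{v,q_v})),
\end{equation}
where $\chi_v$ is $K$ applied to four copies of $F_0$. Let $q$ be the number of
variables of this function $\chi_v$.

More generally, an \df{extension} of $F_k$ is obtained by any
replacements~\eqref{e:ext} in which $0\le q_v\le q$, the variables $u_{v,i}$ are
new, and $\chi_v$ is read-once over $B$ and depends on all its variables. For
$q_v=0$ we put $\chi_v=1$. If $F_k$ has $n_k$ variables, then $n_0=2$ and
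$n_{k+1}=n_k+q\,4^k$. Every $n$ with $n_k\le n\le n_{k+1}$ is the number of
variables of some extension of $F_k$.

In a proper scheme, the levels above level $j$ compute a function of the
variables they own and of the values $y_v$ at level $j$. A nonempty set $J$ of
nodes at level $j$ is \df{$1$-visible} if these variables can be fixed so that
this function becomes $\bigwedge_{v\in J}y_v$. It is \df{$0$-visible} if the
function can be made $\bigvee_{v\in J}y_v$. We say that such an assignment
\df{exposes} $J$. When a $b$-visible set $J$ is exposed, the output is $b$ iff
all nodes of $J$ have value $b$. A family of sets \df{separates} a level if for
every ordered pair $(v,w)$ of distinct nodes of that level some set contains $v$
but not $w$.

\section{Auxiliary Lemmas for the Upper Bounds}

Put $\rho_j=2^j$ and $\sigma_j=2^{j+1}$ if $B$ is elementary. Otherwise put
$\rho_j=1$ and $\sigma_j=4j$.

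\begin{lemma}
\label{l:vis}
For each $b\in\{0,1\}$, level $j$ is covered by $\rho_j$ sets that are
$b$-visible. It is separated by at most $\sigma_j$ visible sets. All singletons
are visible.
\end{lemma}

\begin{proof}
Each $y_i$ is a projection of $H$, which proves the last claim.

In the elementary case, $H$ also has the projections $y_1\land y_2$,
$y_3\land y_4$, $y_1\lor y_3$ and $y_2\lor y_4$. So the $2^j$ Cartesian products
of $j$ factors from $\{\{1,2\},\{3,4\}\}$ are $1$-visible, and the $2^j$
products of factors from $\{\{1,3\},\{2,4\}\}$ are $0$-visible. Each node is the
only common element of one product of each kind.

In the other case, the conjunction and the disjunction of all four $y_i$ are
projections of $H$. So the whole level is both $1$-visible and $0$-visible. The
words with a given letter in a given position form a $1$-visible set: select one
child at the corresponding level and use conjunctions at the others. These $4j$
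sets separate the level.
\qed
\end{proof}

The next lemma tests a formula whose wiring is already known.

\begin{lemma}
\label{l:rigid}
For every proper scheme $\Sigma$ of depth $k$ there is a set of
$O(\rho_0+\ldots+\rho_k)$ vectors such that any scheme agreeing with $\Sigma$ on
this set can be turned into $\Sigma$ by flips.
\end{lemma}

\begin{proof}
The function $f_v(X_v)$ computed by $\Sigma$ at $v$ is nonconstant. Fix
assignments $\alpha_v^0,\alpha_v^1$ to $X_v$ with $f_v(\alpha_v^b)=b$. Let $A_v$
consist of all assignments to $X_v$ that equal $\alpha_w^0$ or $\alpha_w^1$ on
$X_w$ for each child $w$ of $v$; the variables owned by $v$ are unrestricted.
Then $|A_v|=O(1)$, and $f_v$ takes both values on $A_v$.

For each level $j$, each $b$ and each $b$-visible set $J$ in the cover from
Lemma~\ref{l:vis}, take $O(1)$ vectors as follows. Each vector exposes $J$ and
gives every $v\in J$ an assignment from $A_v\cap f_v^{-1}(b)$. For every
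$v\in J$, each such assignment is used at least once. This is possible because
the sets $X_v$ are disjoint. On all these vectors $\Sigma$ outputs $b$.

Suppose that a scheme $\Sigma'$, with functions $h'_v$ and computed functions
$f'_v$, agrees with $\Sigma$ on the chosen vectors. Assume inductively that flips
have made $h'_v=H$ at all levels above level $j$. Then exposing a set at level
$j$ has the same effect in both schemes. Hence $f'_v=f_v$ on $A_v$ for every $v$
at level $j$.

If $v$ is a leaf, this says that $h'_v=h_v$. Otherwise let $w$ be a child of
$v$. Since $H$ depends on each $y_i$, the function $f'_v$ differs on two
elements of $A_v$ that differ only on $X_w$. Therefore
$f'_w(\alpha_w^0)\ne f'_w(\alpha_w^1)$, and after a flip at $w$, if needed,
$f'_w(\alpha_w^b)=b$ for both $b$. Do this for all four children. The equality
$f'_v=f_v$ on $A_v$ now says that $h'_v=H$, which completes the induction.
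\qed
\end{proof}

One verified projection fixes the wiring of all parallel projections. This is
the purpose of the gates $\omega$.

\begin{lemma}
\label{l:shape}
Let $X$ be the set of variables of $F_k$ and $U$ a set of other variables. Let
$\Gamma$ be a read-once formula over $B_l$ that computes $F_k$ under some
assignment to $U$. Then for every node $v$ some subformula $\Gamma_v$ contains
all of $X_v$ and no other variable of $X$. Under every assignment to $U$, the
formula $\Gamma$ becomes a scheme whose node $v$ computes the corresponding
projection of $\Gamma_v$.
\end{lemma}

\begin{proof}
For the root take $\Gamma$ itself, and let $v$ be another node. Substitute the
given assignment and eliminate constants. This yields a formula $\Gamma'$ over
$B_l$ for $F_k$. Each subformula of $\Gamma'$ comes from a subformula of
$\Gamma$ with the same variables from $X$. So it suffices to find a subformula
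of $\Gamma'$ with variable set $X_v$.

Suppose that $l\ge3$. In the normalization of the formula defining $F_k$, the
set $X_v$ is the variable set of a child of a prime node of arity $l$. By
Proposition~\ref{p:kuz}, the same holds in the normalization of $\Gamma'$. A
gate with at most $l$ inputs can produce such a node only if it is that node
itself, up to negations. One of the inputs of this gate is the required
subformula.

Suppose that $l=2$. In the formula defining $F_k$, the set $X_v$ belongs to a
disjunction feeding directly into a conjunction, and normalization does not
merge them. By Proposition~\ref{p:kuz}, $X_v$ is the variable set of a node in
the normalization of $\Gamma'$. Normalizing a binary formula creates no new
variable sets, so again $\Gamma'$ has the required subformula.

Any two subformulae are nested or disjoint. Hence the subformulae of the
children of $v$ are disjoint and lie inside $\Gamma_v$. Once $U$ is fixed, the
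rest of $\Gamma_v$ computes a function of their values and of the variables
owned by $v$. These functions form the scheme.
\qed
\end{proof}

We can now add a whole level of variables. Their relevance will be established
by counting: every leaf needs its share, and there are none to spare.

\begin{lemma}
\label{l:step}
Every extension $f$ of $F_k$ satisfies
\[
    T_B(f)\le T_B(F_k)+O(\rho_0+\ldots+\rho_k+\sigma_k).
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of new variables, and call $i$ the \df{type} of $u_{v,i}$.
Negating variables does not affect $T_B$, so assume that $\chi_v(1,\ldots,1)=1$
for all leaves $v$. For $\beta\in\{0,1\}^q$, a subscript $\beta$ will mean that
all variables of type $i$ are set to $\beta_i$, for every $i$. We write
$\chi_v(\beta)$ for $\chi_v(\beta_1,\ldots,\beta_{q_v})$. Then $f_{\one}=F_k$,
and each $f_\beta$ is computed by the proper scheme with leaf functions
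\begin{equation}
\label{e:leaf}
    x_v\lor(x'_v\land\chi_v(\beta)).
\end{equation}

The test has three parts.
\begin{enumerate}
\item A shortest checking test for $F_k$, with all of $U$ set to $1$.
\item For each $\beta$, the vectors of Lemma~\ref{l:rigid} for the scheme of
$f_\beta$, with $U$ set according to $\beta$.
\item One vector for each $\beta$, each type $i$ and each set $J$ in the family
separating the leaves. Say that $J$ is $b$-visible. The vector exposes $J$. It
sets $U$ according to $\beta$, except that $u_{w,i}=\no{\beta_i}$ for
$w\notin J$. It sets $(x_v,x'_v)=(0,1)$ at the leaves $v\in J$ with
$\chi_v(\beta)=b$, and $(x_v,x'_v)=(b,b)$ at all other leaves.
\end{enumerate}
On a vector of part~3 all leaves of $J$ have value $b$, so $f=b$. Since $q$ is a
constant, the number of vectors is as claimed.

Let a read-once function $g$ over $B$ agree with $f$ on these vectors, and let
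$\Gamma$ be a read-once formula for $g$ over $B_l$. Part~1 gives $g_{\one}=F_k$.
By Lemma~\ref{l:shape}, each $g_\beta$ is computed by a scheme with leaf
functions $(\Gamma_v)_\beta$. By part~2, $g_\beta=f_\beta$, and each leaf
function $(\Gamma_v)_\beta$ equals~\eqref{e:leaf} or its negation.

Thus $(\Gamma_v)_\beta$ depends on $x'_v$ iff $\chi_v(\beta)=1$. As $\chi_v$
depends on all its variables, $\Gamma_v$ contains a variable of type $i$ for
every $i\le q_v$. The subformulae of distinct leaves are disjoint, and there are
exactly as many variables of type $i$ as leaves with $q_v\ge i$. It follows that
each leaf subformula $\Gamma_v$ contains exactly one variable $u_{\pi_i(v),i}$
of each type $i\le q_v$, and that these are the only occurrences of variables
from $U$ in $\Gamma$.

In particular, the internal functions of the scheme of $g_\beta$ do not depend
on $\beta$. Apply to $\Gamma$ the flips given by Lemma~\ref{l:rigid} for
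$\beta=\one$. All internal functions become $H$, for all $\beta$ at once. Since
$g_\beta=f_\beta$ and singletons are visible, $(\Gamma_v)_\beta$ now
equals~\eqref{e:leaf} exactly. As $\beta$ varies, the variables of $U$ in
$\Gamma_v$ receive all possible assignments. Therefore
\[
    \Gamma_v=x_v\lor\bigl(x'_v\land
    \chi_v(u_{\pi_1(v),1},\ldots,u_{\pi_{q_v}(v),q_v})\bigr).
\]

Suppose that $\pi_i(v)\ne v$ for some $i$ and $v$. In the separating family
choose a set $J$, say $b$-visible, with $v\in J$ and $\pi_i(v)\notin J$. Choose
$\beta$ such that $\chi_v(\beta)=b$ and changing $\beta_i$ changes $\chi_v$. On
the corresponding vector of part~3 we get $\Gamma_v=\no b$, and hence
$g=\no b\ne f$. This contradiction shows that all $\pi_i$ are identities, so
$g=f$.
\qed
\end{proof}

\section{Auxiliary Lemmas for the Lower Bound}

Given a read-once formula and a set $W$ of variables, call a gate
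\df{branching} for $W$ if at least two of its input subformulae contain
variables from $W$.

\begin{lemma}
\label{l:short}
For every read-once formula $\Phi$ over $B$ and every set $P$ of $s\ge1$
vectors, some projection of $\Phi$ agrees with $\Phi$ on $P$, has at most
$r^{2s}$ free variables, and has a read-once formula over $B$ of depth at most
$2s$.
\end{lemma}

\begin{proof}
Among projections agreeing with $\Phi$ on $P$, take one with the fewest free
variables. Consider the gates branching for the free variables. All other gates
become constant or unary and can be absorbed. So it suffices to show that the
path from the root to a free variable $x$ has $m\le2s$ branching gates.

Assume that $m\ge1$, and number these gates from the root. Let $Y_j\ne\emptyset$
be the set of free variables entering the path at the $j$th gate. The projection
equals $\theta_1(\theta_2(\ldots\theta_m(x)\ldots))$, where
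$\theta_j(y)=a_jy\oplus b_j$ for some functions $a_j,b_j$ of $Y_j$. With
$\lambda_0=1$ and $\lambda_j=a_1\cdots a_j$, this is
\[
    \lambda_mx\oplus\bigoplus_{j=1}^m\lambda_{j-1}b_j .
\]

From now on restrict all functions to $P$. We have $\lambda_m\ne0$, since
otherwise $x$ could be fixed. Choose $\alpha\in P$ with $a_j(\alpha)=1$ for all
$j$. The supports of the $\lambda_j$ are nested and nonempty, so
$\lambda_j\ne\lambda_{j-1}$ for at most $s-1$ indices $j$.

Take any set $I$ of the remaining indices, and fix the variables of $Y_j$,
$j\in I$, to their values in $\alpha$. This replaces each such $a_j$ by $1$ and
leaves all of $\lambda_0,\ldots,\lambda_m$ unchanged. The output changes by the
sum over $j\in I$ of the functions
\[
    \lambda_{j-1}\cdot(b_j\oplus b_j(\alpha)).
\]
By minimality, this sum is nonzero whenever $I$ is nonempty. So these functions
are linearly independent in $\mathbb F_2^P$, and there are at most $s$ of them.
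Hence $m\le2s$.
\qed
\end{proof}

\begin{lemma}
\label{l:templ}
For every read-once formula $\phi$ over $B$ and every set $W$ of its variables,
there is a read-once formula $\psi(W,\bc)$ over $B$ with $|\bc|\le4r|W|+1$ and
the following property. Each function obtained from $\phi$ by fixing all
variables outside $W$ can be obtained from $\psi$ by fixing $\bc$.
\end{lemma}

\begin{proof}
If $W$ is empty, let $\psi$ be a single variable. Otherwise $\phi$ has fewer
than $|W|$ branching gates. At each of them, replace every input subformula
disjoint from $W$ with a new variable.

The other gates lying above variables of $W$ form fewer than $2|W|$ paths. When
the variables outside $W$ are fixed, such a path computes $0$, $1$, $y$ or
$\no y$ from its input $y$. If both $y$ and $\no y$ can occur, then some single
gate of the path has both as projections; let $\nu$ be this gate with new
variables at its other inputs. If not, let $\nu$ be the literal that occurs, or
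$y$ if neither does. Replace the path and its side subformulae with
$(\nu\land c)\lor c'$, where $c,c'$ are new. Altogether we use at most
$r|W|+2(r+1)|W|\le4r|W|$ new variables.
\qed
\end{proof}

The next lemma is the main ingredient of the lower bound. We split the given
vectors into clusters that are far from each other. Small clusters are handled
by Lemma~\ref{l:short} and big ones by Lemma~\ref{l:templ}. Balancing the two
costs produces the square root.

\begin{lemma}
\label{l:compress}
Let $f$ be read-once over $B$ and let $M$ be a set of $t\ge1$ vectors. Then some
read-once function over $B$ agrees with $f$ on $M$ and has at most
$2^{O(\sqrt t)}$ relevant variables.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:short}, we may assume that $f$ has a formula $\Phi$ of depth at
most $2t$. Put
\[
    s=\lceil\sqrt t\,\rceil,\qquad N=2t^2r^{2s+1},\qquad R=Nt^2 .
\]
A set $W$ of variables partitions $M$ into \df{clusters}, two vectors being in
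the same cluster iff they agree outside $W$. A cluster is \df{big} if it has at
least $s$ elements, and \df{small} otherwise. For an unordered pair $e$ of
distinct clusters, let $\Delta(e)$ be the set of variables outside $W$ on which
they differ. For a set $E$ of pairs, let $\Delta(E)=\bigcup_{e\in E}\Delta(e)$.
Finally, put $L=|W|+R$.

\smallskip
\emph{Choosing the clusters.}
We find $W$ such that $L=2^{O(\sqrt t)}$ and
\begin{itemize}
\item[(a)] $|\Delta(e)|\ge R$ for every pair $e$ of clusters;
\item[(b)] $|\Delta(E)|\ge5rL|E|$ for every set $E$ of pairs of big clusters.
\end{itemize}
Start with $W=\emptyset$. While a condition fails, add the offending set
$\Delta(e)$ or $\Delta(E)$ to $W$, and recompute the clusters and $L$. Every
step merges some clusters, so there are fewer than $t$ steps. A step of
type~(a) increases $L$ by less than $R$.

For a step of type~(b), view $E$ as a graph, and let $j\ge1$ be the number of
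edges in a spanning forest of it. Distinct edges of $E$ correspond to distinct
nonempty paths in the forest, so $|E|\le2^j-1$. The step therefore multiplies
$L$ by at most $1+5r|E|\le(10r)^j$.

Now consider the sum of $\min(|P|,s)$ over all clusters $P$. It starts at $t$,
never increases when clusters merge, and drops by $s$ when two big clusters
merge. A step of type~(b) lowers it by at least $js$. So the numbers $j$ add up
to at most $t/s$, and at the end
\[
    L\le tR\,(10r)^{t/s}=2^{O(\sqrt t)}.
\]

\smallskip
\emph{One formula for all clusters.}
For each small cluster $P$, Lemma~\ref{l:short} gives a projection of $\Phi$
that agrees with $f$ on $P$ and has a set $W_P$ of at most $r^{2s}$ free
variables. Variables outside $W$ are constant on $P$ and can be fixed too, so
assume that $W_P\subseteq W$. Let $W'$ be the union of these sets; then
$|W'|\le tr^{2s}$.

Let $\phi_1,\ldots,\phi_p$ be the leaves of $\Phi$ with variables in $W'$,
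together with the maximal subformulae disjoint from $W'$. Then
$\Phi=\Phi_0(\phi_1,\ldots,\phi_p)$ for a read-once formula $\Phi_0$. If $W'$ is
empty, then $p=1$. Otherwise each $\phi_i$ feeds one of at most $2t|W'|$ gates
lying above $W'$. In both cases $p\le N$.

For a leaf with variable in $W'$ put $\psi_i=\phi_i$. For every other $\phi_i$,
obtain $\psi_i$ from Lemma~\ref{l:templ}, keeping the variables of $W$ that
occur in $\phi_i$. Use distinct new variables throughout, and call them
\df{controls}. There are at most $4r|W|+N\le4rL$ controls. With at most $2N$
further variables $c_i,c'_i$, called \df{switches}, form the read-once formula
\[
    \Psi=\Phi_0\bigl((\psi_1\land c_1)\lor c'_1,\ \ldots,\
                     (\psi_p\land c_p)\lor c'_p\bigr).
\]

For each big cluster, some values of the switches and controls make $\Psi$ agree
with $f$ on that cluster. Indeed, let the switches pass every $\psi_i$
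unchanged, and choose the controls by Lemma~\ref{l:templ}.

For each small cluster $P$, some values of the switches achieve this
\emph{whatever the controls are}. Indeed, the projection chosen for $P$ keeps
the leaves with variables in $W_P$ and makes every other $\phi_i$ constant. The
switches can do the same.

\smallskip
\emph{Computing the switches and controls.}
For every switch and every pair $e$ of clusters, reserve a variable from
$\Delta(e)$, all reserved variables being distinct. Fewer than $R$ variables are
needed, so by~(a) they can be chosen greedily.

After this, by~(b), each nonempty set $E$ of pairs of big clusters has at least
$5rL|E|-R\ge4rL|E|$ unreserved variables in $\Delta(E)$. Apply Hall's marriage
theorem with each pair repeated $4rL$ times. It lets us reserve a further
distinct variable from $\Delta(e)$ for every control and every pair $e$ of big
clusters.

Each switch has a prescribed value on every cluster, and each control has one on
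every big cluster. Replace a switch or control $c$ in $\Psi$ by
\[
    \bigvee_{P:\ c=1}\ \ \bigwedge_{Q:\ c=0} z_{c,P,Q}.
\]
Here $P$ and $Q$ range over the clusters with the indicated prescribed values,
and $z_{c,P,Q}$ is that literal of the variable reserved for $c$ and $\{P,Q\}$
which is $1$ on $P$ and $0$ on $Q$. Empty disjunctions are $0$ and empty
conjunctions are $1$. This expression takes all the prescribed values.

The reserved variables are distinct and lie outside $W$, so the resulting
formula is read-once over $B$. It agrees with $f$ on $M$ and has at most
$|W|+R+4rLt^2=2^{O(\sqrt t)}$ variables.
\qed
\end{proof}

\section{Main Theorem}

\begin{theorem*}
Let $B$ be a finite basis containing $\land,\lor,\neg,0,1$. If $B$ is
elementary, then $\Tmin_B(n)=\Theta(\sqrt n)$. Otherwise
$\Tmin_B(n)=\Theta(\log^2n)$.
\end{theorem*}

\begin{proof}
Given $n\ge2$, choose $k$ with $n_k\le n<n_{k+1}$ and an extension $f$ of $F_k$
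with $n$ variables. Note that $4^k\le n$ and $T_B(F_0)\le4$. Applying
Lemma~\ref{l:step} in turn to $F_1,\ldots,F_k,f$, we obtain
\[
    T_B(f)=O\Bigl(\sum_{j=0}^k(\rho_0+\ldots+\rho_j+\sigma_j)\Bigr).
\]
This is $O(2^k)=O(\sqrt n)$ for elementary $B$, and $O((k+1)^2)=O(\log^2n)$
otherwise.

For elementary $B$, the matching lower bound is Proposition~\ref{p:sqrt}. For
any $B$, let $M$ be a checking test of size $t$ for a function $f$ with $n$
relevant variables. The function given by Lemma~\ref{l:compress} agrees with $f$
on $M$, and so it is $f$. Hence $n\le2^{O(\sqrt t)}$, that is,
$t=\Omega(\log^2n)$.
\qed
\end{proof}

\begin{corollary*}
For every $l\ge2$ we have $\Tmin_{B_l}(n)=\Theta(\log^2n)$. Moreover, for
infinitely many $n$ there is a read-once function $f$ over $B_l$ with $n$
relevant variables and a projection $f'$ such that
\[
    T_{B_l}(f)=O(\log^2n)\qquad\text{and}\qquad T_{B_l}(f')=\Omega(n^l).
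\]
\end{corollary*}

\begin{proof}
The basis $B_l$ contains $\oplus$ and so is not elementary. Take $f=F_k$. The
set of all leaves is $0$-visible, so $f$ has as a projection a disjunction of
$2\cdot4^k=\Omega(n_k)$ variables. A disjunction of $m$ variables has complexity
$\Theta(m^l)$ over $B_l$~\cite{vor07}.
\qed
\end{proof}

\section{Discussion}

It was known that substituting constants can make a read-once function harder to
test. The Corollary shows how far this goes: a function whose complexity has the
smallest possible order can have a projection whose complexity has, by the
theorem of~\cite{ch12}, the largest possible order.

Our results also determine how large the smallest read-once formula consistent
with $t$ examples can be. If a consistent formula exists, then by
Lemma~\ref{l:compress} there is one with $2^{O(\sqrt t)}$ variables, however many
variables the examples have. For every non-elementary basis, our tests show that
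$2^{\Omega(\sqrt t)}$ variables may be necessary. If variables could be repeated,
a decision tree would give a formula of size $O(t)$.

Negation is used in the last step of Lemma~\ref{l:compress}, where a literal of
either sign may be needed. We leave open the order of $\Tmin_B(n)$ for
non-elementary monotone bases, such as the one formed by conjunction,
disjunction, constants and majority.

\end{document}
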